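# Short proofs for optimization over bounded-rank matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on the real $m\times n$ matrices of rank at most $k<\min(m,n)$ can be minimized through a smooth parametrization, or directly by stepping and projecting back. Levin's thesis *Towards optimization on varieties* has one principal result for each approach. We give short proofs of both.

The first concerns $\mathcal C^2$ costs. Second order critical points on three standard lifts map to stationary points on the variety. Moreover, a critical point of the factored cost with a balancing penalty is a local minimum exactly when its image is. We reduce the three lifts to one, and replace the classification of balanced factorizations by one explicit matrix.

The second describes the singular values and the metric projection of $X+tV$ for $V$ in the tangent cone at $X$. We derive it from two applications of the min-max principle. The constant in its spectral norm error bound improves from $26$ to the optimal $1$, and the constant in its uniqueness condition improves from $32$ to $5$.

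## 1 Background and goals

### 1.1 Introduction

Consider minimizing $f$ over the variety $\mathcal M_{\le k}$ of real $m\times n$ matrices of rank at most $k$. Since this set is singular at matrices of rank below $k$, the theory of optimization on manifolds does not cover it. The thesis [6] studies two remedies. Its abstract features the guarantees for smooth lifts, while the statement it calls its main result is [6, Thm. 3.1], on metric projection. We therefore prove both, as Thms. 2.1 and 3.1 below. No result of [6] is used.

The first remedy is to optimize over a lift, such as $(L,R)\mapsto LR^T$. Ha, Liu and Barber [2, Thm. 1] showed that second order critical points of this lift map to stationary points. We reuse their perturbation and do not claim to shorten that step. Two further lifts are handled in [6] by separate computations with Lagrange multipliers, and one of them is revisited in [7] within a general framework. We deduce both from the first lift by composing with a smooth map. Compositions of lifts are also studied in [7, Sec. 3.3].

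For local minima, Nouiehed and Razaviyayn [9, Thm. 8] characterized where matrix multiplication is open onto its range, which implies Thm. 2.1(2). The argument of [6], followed in [7], extracts a convergent sequence of SVDs. We borrow that idea. The thesis then needs three lemmas comparing factorizations [6, Lemmas 2.32, 2.33, 2.41], and we replace them by the single formula (2.1). Two ingredients are known: balanced factorizations are unique up to an orthogonal matrix (see e.g. [8, Sec. 2.1]), and a balancing penalty vanishes at critical points [13, Thm. 3]. We prove the latter by moving along a group orbit, in the spirit of Kempf and Ness [4].

The second remedy is to project $X+tV$ back to the variety. The proof of [6, Thm. 3.1] uses a block LDU factorization, estimates for a Schur complement and four triangular matrices, multiplicative perturbation bounds, and a separation of the spectra of two blocks. We know of no other proof of all three parts. Olikier, Gallivan and Absil [10, Prop. 4.1] give a Frobenius norm counterpart of part (2), with bound $\|V\|_F^2/(2\sigma_{\min}(X))$, but this does not supply the lower bounds needed in parts (1) and (3). Second order estimates for small singular values go back to Stewart [12]; see [1] for lower bounds under a gap assumption. Our proof chooses two subspaces in the min-max principle. It inverts no matrix and does not need the step to be small.

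### 1.2 Preliminaries

Throughout, $1\le k<\min(m,n)$, and $\|\cdot\|$ is the Euclidean or spectral norm. Singular values are listed in decreasing order and padded with zeros. The manifold of matrices of rank exactly $s$ is $\mathcal M_s$.

**Singular values.** We use three textbook facts about $M\in\mathbb R^{m\times n}$ [3].

- *Min-max.* Let $1\le i\le n$. Every subspace of $\mathbb R^n$ of codimension at most $i-1$ contains a unit $x$ with $\|Mx\|\ge\sigma_i(M)$. Every subspace of dimension $i$ contains a unit $x$ with $\|Mx\|\le\sigma_i(M)$.
- *Weyl.* $|\sigma_i(M+E)-\sigma_i(M)|\le\|E\|$.
- *Eckart–Young.* The points of $\mathcal M_{\le k}$ nearest to $M$ in Frobenius norm are its truncated SVDs. Each is at spectral distance $\sigma_{k+1}(M)$ from $M$, and there is only one if $\sigma_k(M)>\sigma_{k+1}(M)$.

**Tangent cones.** Let $X\in\mathcal M_{\le k}$ have rank $s$. In bases of singular vectors of $X$, with $\Sigma$ of size $s\times s$, write

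$$
X=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad
V=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad
\Pi_XV=\begin{pmatrix}A&B\\C&0\end{pmatrix}. \tag{1.1}
$$

Thus $D$ is the only block of $\Pi_X^\perp V=V-\Pi_XV$ that can be nonzero. The tangent cone $T_X\mathcal M_{\le k}$ consists of all $V$ with $\operatorname{rank}D\le k-s$ [11, Thm. 3.2].

**Optimality conditions.** The point $X$ is *1-critical* on $\mathcal M_{\le k}$ if $\langle\nabla f(X),V\rangle\ge0$ for all $V\in T_X\mathcal M_{\le k}$. By (1.1), this holds if $\nabla f(X)=0$. It also holds if $s=k$, $X^T\nabla f(X)=0$ and $\nabla f(X)X^T=0$.

A point $p$ of a manifold is *1-critical* for $h$ if $(h\circ c)'(0)=0$ for every smooth curve $c$ with $c(0)=p$. It is *2-critical* if also $(h\circ c)''(0)\ge0$ for all such curves. These are the usual Riemannian conditions, for any metric. Since smooth maps send curves to curves,

$$
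\pi \text{ smooth and } \pi(q)\text{ 2-critical for }h\quad\Longrightarrow\quad q\text{ 2-critical for }h\circ\pi. \tag{1.2}
$$

## 2 Optimizing on lifts

The three lifts of [6] are the following smooth manifolds, each with a map $\varphi$ onto $\mathcal M_{\le k}$ and the cost $f\circ\varphi$.

- The $(L,R)$ factorization is $\mathbb R^{m\times k}\times\mathbb R^{n\times k}$, with $\varphi(L,R)=LR^T$.
- The $(U,W)$ factorization is $(\mathrm{St}(m,k)\times\mathbb R^{n\times k})/O(k)$, with $\varphi([U,W])=UW^T$. Here $\mathrm{St}(m,k)=\{U:U^TU=I_k\}$.
- The desingularization of [5] is $\{(X,\mathcal Y)\in\mathbb R^{m\times n}\times\mathrm{Gr}(n,n-k):\mathcal Y\subseteq\ker X\}$, with $\varphi(X,\mathcal Y)=X$.

For $\lambda>0$, set

$$
g(L,R)=f(LR^T),\qquad g_\lambda(L,R)=g(L,R)+\frac\lambda8\|L^TL-R^TR\|_F^4 .
$$

The following theorem collects [6, Props. 2.17, 2.20, 2.24, 2.34, 2.40, 2.42] as guarantees for the original problem.

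**Theorem 2.1.** *Let $f$ be $\mathcal C^2$ on a neighborhood of $\mathcal M_{\le k}$.*

1. *A 2-critical point on any of the three lifts maps to a matrix $X$ that is 1-critical on $\mathcal M_{\le k}$ and 2-critical on $\mathcal M_{\operatorname{rank}X}$.*
2. *Suppose $\operatorname{rank}L=\operatorname{rank}R=\operatorname{rank}LR^T$. Then $(L,R)$ is a local minimum of $g$ if and only if $LR^T$ is a local minimum of $f$ on $\mathcal M_{\le k}$.*
3. *Suppose $(L,R)$ is 1-critical for $g_\lambda$. Then $L^TL=R^TR$, and $g$ and $g_\lambda$ have the same gradient and Hessian at $(L,R)$. Moreover, $(L,R)$ is a local minimum of $g_\lambda$ if and only if $LR^T$ is a local minimum of $f$ on $\mathcal M_{\le k}$.*

One lemma serves for both statements about local minima.

**Lemma 2.2.** *Let $X_i\to X=LR^T$ in $\mathcal M_{\le k}$. Assume either*

*(a) $\operatorname{rank}L=\operatorname{rank}R=\operatorname{rank}X$, or (b) $L^TL=R^TR$.*

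*Then, along a subsequence, $X_i=L_iR_i^T$ with $(L_i,R_i)\to(L,R)$. In case (b) we can also arrange $L_i^TL_i=R_i^TR_i$.*

*Proof.* Take SVDs $X_i=P_i\Sigma_iQ_i^T$ with $\Sigma_i$ of size $k\times k$, and pass to a subsequence along which all three factors converge. Then

$$
P_i\Sigma_i^{1/2}\to\bar L=\begin{pmatrix}P\Sigma^{1/2}&0\end{pmatrix},\qquad
Q_i\Sigma_i^{1/2}\to\bar R=\begin{pmatrix}Q\Sigma^{1/2}&0\end{pmatrix},
$$

where $X=P\Sigma Q^T$ is an SVD with $\Sigma\succ0$ of size $s=\operatorname{rank}X$.

In case (b), we have $\ker L=\ker R$ and $(RR^T)^2=RL^TLR^T=X^TX$. Hence $RR^T=Q\Sigma Q^T$, and (a) holds too. So in both cases $R$ and $Q$ have the same column space, and $\dim\ker L=k-s$. Let the columns of $N$ be an orthonormal basis of $\ker L$, and define the $k\times k$ matrix

$$
J=\begin{pmatrix}R^TQ\Sigma^{-1/2}&N\end{pmatrix}. \tag{2.1}
$$

Then $LJ=\bar L$ and $\bar RJ^T=QQ^TR=R$. The range of $J$ contains $\ker L$ and has an $s$-dimensional image under $L$, so $J$ is invertible. In case (b), the identities $RR^T=Q\Sigma Q^T$ and $RN=0$ give $J^TJ=I$. Now take $L_i=P_i\Sigma_i^{1/2}J^{-1}$ and $R_i=Q_i\Sigma_i^{1/2}J^T$. ∎

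*Proof of Thm. 2.1.* **(1)** Let $(L,R)$ be 2-critical for $g$, and put $X=LR^T$ and $G=\nabla f(X)$. From $\nabla g=0$ we get $GR=0$ and $L^TG=0$, hence $GX^T=0$ and $X^TG=0$. This gives 1-criticality if $\operatorname{rank}X=k$.

Otherwise one factor has a kernel. By symmetry, say $Rw=0$ with $\|w\|=1$. For arbitrary vectors $u,v$, set

$$
h(a,b)=g(L+auw^T,\;R+bvw^T)=f\big(X+b(Lw+au)v^T\big).
$$

The Hessian of $h$ at the origin is positive semidefinite. Its entry $\partial_a^2h$ vanishes because $h(a,0)$ is constant. So its entry $\partial_a\partial_bh=u^TGv$ vanishes as well, and $G=0$.

The stratum of $X$ is its orbit under $\mathrm{GL}(m)\times\mathrm{GL}(n)$, and orbit maps are submersions. Hence each smooth curve through $X$ in that stratum is locally $S(t)XT(t)^T$, with $S,T$ smooth and equal to the identity at $t=0$. It is the image of the curve $(S(t)L,T(t)R)$, so $X$ is 2-critical on its stratum.

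For the other two lifts, use respectively

$$
\pi(L,R)=\big[L(L^TL)^{-1/2},\;R(L^TL)^{1/2}\big],\qquad \pi(L,R)=\big(LR^T,\;\ker R^T\big).
$$

These maps are smooth on the open sets where $L$, respectively $R$, has rank $k$, and both satisfy $\varphi(\pi(L,R))=LR^T$. Both are onto: $[U,W]=\pi(U,W)$, and $(X,\mathcal Y)=\pi(XR,R)$ if the columns of $R$ are an orthonormal basis of $\mathcal Y^\perp$. By (1.2), a 2-critical point on either lift yields a 2-critical point of $g$ with the same image.

**(2)** If $X=LR^T$ is a local minimum, then so is $(L,R)$ by continuity. If it is not, choose $X_i\to X$ in $\mathcal M_{\le k}$ with $f(X_i)<f(X)$. Lemma 2.2(a) gives $(L_i,R_i)\to(L,R)$ with $g(L_i,R_i)<g(L,R)$.

**(3)** Let $E=L^TL-R^TR$. The cost $g$ is constant along the curve $(Le^{tE},Re^{-tE})$, so

$$
0=\frac{d}{dt}\Big|_{t=0}g_\lambda(Le^{tE},Re^{-tE})=\lambda\|E\|_F^2\big(\|LE\|_F^2+\|RE\|_F^2\big).
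$$

If $LE=RE=0$, then $E^2=L^TLE-R^TRE=0$. As $E$ is symmetric, $E=0$ in either case. The penalty therefore vanishes to fourth order at $(L,R)$, and affects neither the gradient nor the Hessian there.

Since $g_\lambda\ge g$ with equality at $(L,R)$, a local minimum $X$ makes $(L,R)$ a local minimum of $g_\lambda$. For the converse, repeat the proof of (2) with Lemma 2.2(b). The penalty is zero at every $(L_i,R_i)$. ∎

**Consequence for algorithms.** If $f$ has bounded sublevel sets on $\mathcal M_{\le k}$, then so does $g_\lambda$. Indeed, $f$ is then bounded below there, and

$$\|L^TL\|_F^2+\|R^TR\|_F^2=\|L^TL-R^TR\|_F^2+2\|LR^T\|_F^2 .$$

Any descent method for $g_\lambda$ then has a cluster point. If the method's cluster points are 2-critical, each maps to a 1-critical point on the variety, which is a local minimum exactly when the cluster point is.

## 3 Metric projection to bounded-rank matrices

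Let $R_X(V)$ denote any point of $\mathcal M_{\le k}$ nearest to $X+V$ in Frobenius norm. If $X=0$ and $V$ is tangent, then $R_X(tV)=tV$ and there is nothing to estimate, so we assume $X\neq0$.

**Theorem 3.1.** *Let $X\in\mathcal M_{\le k}$ have rank $s\ge1$, and put $\sigma=\sigma_s(X)=\|X^\dagger\|^{-1}$. Let $V\in T_X\mathcal M_{\le k}$, with $\operatorname{rank}D=k-s-l$ in the notation (1.1). Set $r=\min(k+s-l,\;m+k-s-l,\;n+k-s-l)$.*

1. *As $t\to0$,*
$$
\sigma_i(X+tV)=\begin{cases}\Theta(1)&i\le s,\\ \Theta(|t|)&s<i\le k-l,\\ O(t^2)&k-l<i\le r,\\ 0&i>r.\end{cases}
$$
*More precisely, for all real $t$, $\sigma_i(X+tV)$ is within $|t|\|V\|$ of $\sigma_i(X)$ for $i\le s$, and within $4t^2\|V\|^2/\sigma$ of $|t|\sigma_{i-s}(D)$ for $i>s$.*
2. *With no restriction on the size of $V$,*
$$\|R_X(V)-(X+V)\|\le\|X^\dagger\|\,\|\Pi_XV\|^2 .$$
3. *If $l=0$ and $s<k$, then $R_X(tV)$ is single-valued whenever*
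$$|t|<\frac{\sigma\,\sigma_{k-s}(D)}{5\|V\|^2}.$$
*If $s=k$, it is single-valued whenever $2|t|\|V\|<\sigma$.*

This implies [6, Thm. 3.1], where the constants in (2) and (3) are $26$ and $32$. Two details of that statement need interpretation. Its threshold in (3) involves an undefined $\sigma_0$ when $s=k$, so we state that case separately. It also says that the implied constants depend on $\|V\|$ and $\sigma$. This is true of the remainders, while the leading terms are necessarily $\sigma_i(X)$ and $|t|\sigma_{i-s}(D)$.

The theorem rests on one inequality, which does not require $V$ to be tangent.

**Lemma 3.2.** *Let $X$ have rank $s\ge1$, put $\sigma=\sigma_s(X)$, and write an arbitrary $V$ as in (1.1). For $1\le j\le\min(m,n)-s$,*

$$
\sigma_j(D)-\frac{4\|V\|^2}{\sigma}\;\le\;\sigma_{s+j}(X+V)\;\le\;\sigma_j(D)+\frac{\|C\|\,\|(A\;\,B)\|}{\sigma}.
$$

*Proof.* Put $\tau=\sigma_{s+j}(X+V)$. For a unit vector $x=(y,z)\in\mathbb R^s\times\mathbb R^{n-s}$, we have $(X+V)x=(e,\;Cy+Dz)$, where $e=\Sigma y+(A\;\,B)x$. Therefore

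$$
\sigma\|y\|\le\|e\|+\|(A\;\,B)\|. \tag{3.1}
$$

For the upper bound, require that $e=0$ and that $z$ be orthogonal to the first $j-1$ right singular vectors of $D$. These are $s+j-1$ linear conditions on $x$. By min-max and (3.1), some unit $x$ satisfying them has

$$
\tau\le\|Cy+Dz\|\le\frac{\|C\|\,\|(A\;\,B)\|}{\sigma}+\sigma_j(D).
$$

For the lower bound, require that $z$ lie in the span of the first $j$ right singular vectors of $D$. This defines a subspace of dimension $s+j$, which contains a unit $x$ with $\|(X+V)x\|\le\tau$. Weyl's inequality gives $\tau\le\|V\|$, so $\|y\|\le2\|V\|/\sigma$ by (3.1). Using $\|z\|\ge1-\|y\|$ and $\sigma_j(D),\|C\|\le\|V\|$, we get

$$
\tau\ge\|Dz\|-\|Cy\|\ge\sigma_j(D)-2\|V\|\|y\|\ge\sigma_j(D)-\frac{4\|V\|^2}{\sigma}.\qquad∎
$$

*Proof of Thm. 3.1.* Both $C$ and $(A\;\,B)$ are submatrices of $V$ and of $\Pi_XV$. Hence $\|C\|\,\|(A\;\,B)\|$ is at most $\|V\|^2$ and at most $\|\Pi_XV\|^2$.

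**(1)** The explicit estimates are Weyl's inequality for $i\le s$, and Lemma 3.2 applied to $tV$ for $s<i\le\min(m,n)$. For larger $i$, both quantities are zero. The first three cases follow because $\sigma_{i-s}(D)>0$ exactly when $i\le k-l$.

Deleting the first $s$ rows of $X+tV$ leaves $t(C\;\,D)$. Deleting instead the first $s$ columns leaves the blocks $tB$ and $tD$. Thus

$$
\operatorname{rank}(X+tV)\le s+\operatorname{rank}D+\min(\operatorname{rank}B,\operatorname{rank}C)\le k-l+\min(s,m-s,n-s)=r.
$$

**(2)** The left side equals $\sigma_{k+1}(X+V)$. Apply the upper bound of Lemma 3.2 with $j=k-s+1$, for which $\sigma_j(D)=0$.

**(3)** The case $t=0$ is trivial. If $s<k$, Lemma 3.2 with $j=k-s$ and $j=k-s+1$ gives

$$
\sigma_k(X+tV)-\sigma_{k+1}(X+tV)\ge|t|\,\sigma_{k-s}(D)-\frac{5t^2\|V\|^2}{\sigma}.
$$

If $s=k$, Weyl's inequality bounds the same gap below by $\sigma-2|t|\|V\|$. In both cases the gap is positive in the stated range, so the projection is unique. ∎

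The constant in (2) is optimal. For $k=1$, $X=\operatorname{diag}(1,0)$ and $V=\begin{pmatrix}0&t\\t&0\end{pmatrix}$, the left side is $(\sqrt{1+4t^2}-1)/2=t^2+O(t^4)$ and the right side is $t^2$.

## 4 Conclusions and future directions

The simplifications come from three observations:

- Second order criticality pulls back along smooth maps, so one computation covers all three lifts.
- The matrix (2.1) relates any factorization with $\operatorname{rank}L=\operatorname{rank}R=\operatorname{rank}LR^T$ to an SVD, and it is automatically orthogonal when $L^TL=R^TR$.
- Inequality (3.1) confines the min-max test vectors near $\ker X$, which bounds the small singular values from both sides.

We leave open the best constants in the lower bound of Lemma 3.2 and in Thm. 3.1(3).
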